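# Belief Propagation with Hidden States: a Sharp Threshold for Encoding Discrete Traffic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair statistics encoded through the Bethe approximation form a fixed point of belief propagation (BP), but this fixed point may be unstable once correlations exceed the inverse of the degree. We ask how much correlation can be encoded exactly and stably when each site may carry hidden states. For discrete data on any alphabet and any graph, the answer is governed by one quantity $\Lambda$, computed by a semidefinite program. Stability on the computation tree requires $\Lambda\le1$. Conversely, $\Lambda\le 1-\delta$ is sufficient when individual correlations are small enough, and a site of degree $q$ then needs only $O(q^2)$ states. On $q$-regular graphs, the threshold for ordinary stability moves from $1/(q-1)$ to $(2+o(1))/\sqrt q$, whatever the one-site law. For binary data, neither factors of independent labels nor models in which BP forgets its initial messages on the computation tree can reach this value.

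## 1 Introduction

Probe vehicles on a road network provide mostly local statistics: how often a link is congested, and how often two neighboring links are congested together. Furtlehner, Lasgouttes and de La Fortelle [8] store these statistics in an Ising model for which they form a BP fixed point, the *historical state*. This state is often unstable, and they stabilize it by multiplying all correlations by a factor $\epsilon<1$. They also suggest using more than two states per site, and expect the stability properties to keep the same structure.

The instability cannot be removed by choosing other parameters on the same variables. Such data were later called *unbelievable* [16]; see also [12]. Known remedies weaken the interactions [8, 9], convexify the algorithm [18], or average over several models [16]. It is remarked in [16] that the obstruction also occurs in models with hidden variables, but no threshold is given.

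We keep the graph, the algorithm and the data unchanged, and ask: **which data become a stable BP fixed point when the states of each site are split into hidden states?** We obtain a criterion which is asymptotically exact for weak correlations. For binary data with small correlation coefficients $c_{\alpha\beta}$, it shows that
$$\sum_{\beta}c_{\alpha\beta}^2\le 4-\delta\quad\text{at every site }\alpha$$
is sufficient, and that the constant $4$ is optimal. By comparison, the sufficient condition of [8] asks for Jacobian coefficients below the inverse of the degree minus one.

The closest earlier work concerns factors of independent labels on the $q$-regular tree. Their neighbor correlation is at most $2\sqrt{q-1}/q$ [3], and Gaussian processes approach this bound [5]. Discrete processes of this kind do not. Taking signs gives asymptotically $(4/\pi)/\sqrt q$ [14], and no balanced binary factor exceeds the Parisi value, about $1.526/\sqrt q$ [6, 7]. Our necessary conditions adapt known arguments. The main contribution is the matching construction, in which *discrete* variables reach the Gaussian value.

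The construction makes the neighbors of a site negatively correlated, as in the equitable block model used for quiet planting [4]. There, the tree correlations are at best square summable, whereas BP stability calls for much faster decay. We obtain it from an exact cancellation.

Section 2 describes the data and defines $\Lambda$. The encoding problem is stated in Section 3 and treated in Section 4, where the main result is Proposition 4.5. Section 5 is devoted to regular graphs, and Section 6 lists what remains open.

## 2 Traffic description and correlation matrices

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected simple graph with at least one edge. A site $\alpha$ has neighbors $\mathcal V(\alpha)$, degree $q_\alpha$, and a traffic level $\tau_\alpha\in\{1,\dots,n\}$. The *data* are positive laws $\hat p_\alpha$ on the sites and $\hat p_{\alpha\beta}$ on the edges, with consistent marginals.

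Set $d=n-1$. Choose a function $\xi_\alpha(\tau_\alpha)\in\mathbb R^d$ which is centered and has identity covariance under $\hat p_\alpha$. Then $|\xi_\alpha|^2\le1/\hat p_\alpha$, and
$$\hat p_{\alpha\beta}=\hat p_\alpha\hat p_\beta\,\bigl(1+\xi_\alpha^TC_{\alpha\beta}\,\xi_\beta\bigr),\qquad C_{\alpha\beta}=\mathbb E[\xi_\alpha\xi_\beta^T]=C_{\beta\alpha}^T. \tag{2.1}$$
For binary data, $C_{\alpha\beta}$ is the correlation coefficient. The rescaling of [8],
$$\tilde p_{\alpha\beta}(\epsilon)=\epsilon\,\hat p_{\alpha\beta}+(1-\epsilon)\,\hat p_\alpha\hat p_\beta, \tag{2.2}$$
multiplies each $C_{\alpha\beta}$ by $\epsilon$.

A *splitting* shares the correlation of each edge between its two ends. It is a family of $d\times d$ matrices, indexed by oriented edges, with $C_{\alpha\beta}=W_{\alpha\beta}+W_{\beta\alpha}^T$. Define
$$\Lambda^2=\min_{\text{splittings}}\ \max_{\alpha\in\mathcal V}\ \Bigl\|\sum_{\beta\in\mathcal V(\alpha)}W_{\alpha\beta}W_{\alpha\beta}^T\Bigr\|. \tag{2.3}$$
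Throughout, $\|\cdot\|$ denotes the operator norm or the $L^2$ norm, and $\|\cdot\|_F$ the Frobenius norm. The quantity $\Lambda$ is a graph version of the row-plus-column norm of [11], and (2.3) is a semidefinite program. Clearly $\|C_{\alpha\beta}\|\le2\Lambda$. The even splitting $W=C/2$ gives
$$\Lambda^2\le\frac14\max_\alpha\Bigl\|\sum_\beta C_{\alpha\beta}C_{\alpha\beta}^T\Bigr\|. \tag{2.4}$$

## 3 The encoding problem and the algorithm

### 3.1 Statement of the problem

An *encoding* of the data consists of:

- a finite set of hidden states $x_\alpha$ at each site, with a law $b_\alpha>0$;
- laws $b_{\alpha\beta}$ on the edges, with marginals $b_\alpha$ and $b_\beta$;
- maps $x_\alpha\mapsto\tau_\alpha$ under which the image of $b_{\alpha\beta}$ is exactly $\hat p_{\alpha\beta}$.

The encoding is *positive* if all $b_{\alpha\beta}>0$. The associated model has potentials $\phi_\alpha=b_\alpha$ and $\psi_{\alpha\beta}=b_{\alpha\beta}/(b_\alpha b_\beta)$. This form is not restrictive: dividing the messages by their values at a fixed point brings any positive pairwise model to it [8, Section 4.1].

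### 3.2 Belief propagation and its stability

The BP update for this model reads
$$m_{\beta\to\gamma}(x_\gamma)\ \propto\ \sum_{x_\beta}b_{\beta\gamma}(x_\beta|x_\gamma)\prod_{\alpha\in\mathcal V(\beta)\setminus\{\gamma\}}m_{\alpha\to\beta}(x_\beta),$$
where $m_{\beta\to\gamma}$ is normalized to have mean $1$ under $b_\gamma$. The point $m\equiv1$ is fixed, and its beliefs are $b$.

Let $L_\alpha$ be the space of centered functions in $L^2(b_\alpha)$. Let $T_{\beta\alpha}:L_\alpha\to L_\beta$ be the conditional expectation under $b_{\alpha\beta}$; it is a contraction, with adjoint $T_{\alpha\beta}$. As in [8, 15], the Jacobian at $m\equiv1$ acts on perturbations $f_{\alpha\to\beta}\in L_\beta$ by
$$(Jf)_{\beta\to\gamma}=T_{\gamma\beta}\sum_{\alpha\in\mathcal V(\beta)\setminus\{\gamma\}}f_{\alpha\to\beta}. \tag{3.1}$$
The encoding is *stable* if $J$ has spectral radius smaller than $1$.

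A *path* $P=(\alpha_0,\dots,\alpha_k)$ will always mean a non-backtracking walk. Put $T_P=T_{\alpha_k\alpha_{k-1}}\cdots T_{\alpha_1\alpha_0}$. The encoding is *strongly stable* if
$$\sum_P\|T_P\|<\infty. \tag{3.2}$$
The blocks of $J^k$ are sums of operators $T_P$ over paths of length $k$, so (3.2) implies stability. It means that perturbations die out to first order even when they are chosen separately at the copies of an edge in the computation tree, that is, in the universal cover of $\mathcal G$. For binary data with nonnegative correlations and no hidden states, the two notions coincide.

Applying (2.2) to the laws $b_{\alpha\beta}$ multiplies each $T_{\beta\alpha}$ by $\epsilon$, and gives an encoding of $\tilde p(\epsilon)$.

## 4 Some general properties of encodings

### 4.1 Necessary conditions

The first proof follows the idea behind the correlation bound for linear factors of independent labels.

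**Proposition 4.1.** *If the data have a strongly stable encoding, then $\Lambda\le1$.*

*Proof.* Consider the Markov chain on the universal cover whose one-site and two-site laws are given by $b$. Put $\Gamma(a,a')=\mathbb E[\xi_a\xi_{a'}^T]$. If $P$ is the path from $a$ to $a'$, then $\|\Gamma(a,a')\|\le\|T_P\|$. By (3.2) and the Schur test, $\Gamma$ is a bounded positive operator on the square-summable $\mathbb R^d$-valued functions on the cover.

Let $R_a$ be the block row of $\Gamma^{1/2}$ at $a$. Then $R_aR_{a'}^*=\Gamma(a,a')$, and in particular $R_aR_a^*=I$. For neighbors $a,a'$, let $\Pi_{aa'}$ be the projection on the vertices that are closer to $a'$ than to $a$, and set
$$W_{aa'}=R_a\Pi_{aa'}R_{a'}^*.$$
Deck transformations commute with $\Gamma^{1/2}$, so $W_{aa'}$ depends only on the corresponding oriented edge of $\mathcal G$. Since $\Pi_{aa'}+\Pi_{a'a}=I$, these matrices form a splitting. For fixed $a$, the projections $\Pi_{aa'}$ are mutually orthogonal, and $R_{a'}^*R_{a'}\preceq I$. Hence
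$$\sum_{a'}W_{aa'}W_{aa'}^T\preceq\sum_{a'}R_a\Pi_{aa'}R_a^*\preceq I.\qquad\square$$

Ordinary stability may benefit from cancellations between paths, but it still bounds the mean correlation. The first half of the next proof is the link between $J$ and the Bethe Hessian established in [19].

**Proposition 4.2.** *Assume that $\mathcal G$ has mean degree $\bar q>2$ and that the data have a stable encoding. Let $f_\alpha(\tau_\alpha)$ be centered functions of variance $1$, and let $\bar c$ be the mean of $\mathbb E[f_\alpha f_\beta]$ over the edges. Then*
$$|\bar c|<2\sqrt{\bar q-1}\,/\,\bar q .$$

*Proof.* For an edge $e=\{\alpha,\beta\}$, let $\mathsf T_e$ be the self-adjoint contraction of $L_\alpha\oplus L_\beta$ with off-diagonal blocks $T_{\alpha\beta}$ and $T_{\beta\alpha}$, and zero diagonal blocks. For $|u|<1$ and $h\in\bigoplus_\alpha L_\alpha$, write $h_e=(h_\alpha,h_\beta)$ and define
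$$\mathcal H_u(h)=\sum_\alpha\|h_\alpha\|^2-\sum_e\bigl\langle h_e,\ u\mathsf T_e(I+u\mathsf T_e)^{-1}h_e\bigr\rangle .$$
Suppose that $h\ne0$ is in the kernel of this form, and set $g_e=(g_{\beta\to\alpha},g_{\alpha\to\beta})=u\mathsf T_e(I+u\mathsf T_e)^{-1}h_e$. The kernel equation is $h_\alpha=\sum_\beta g_{\beta\to\alpha}$, so $g\neq0$. Together with $g_e=u\mathsf T_e(h_e-g_e)$, it gives $g=uJg$, which contradicts stability. Since $\mathcal H_0$ is positive definite, so is every $\mathcal H_u$.

On $[-1,1]$, the convex function $t\mapsto-ut/(1+ut)$ lies below its chord $(u^2-ut)/(1-u^2)$. Applying this to each $\mathsf T_e$ yields
$$0<\mathcal H_u(f)\le|\mathcal V|\,\frac{1+(\bar q-1)u^2-\bar q\,\bar c\,u}{1-u^2}.$$
It remains to take $u=\pm(\bar q-1)^{-1/2}$. $\square$

### 4.2 Negative correlations between neighbors

Gaussian variables acquire a negative covariance of low rank when they are conditioned on a noisy linear combination. We need the same effect for discrete variables, with *exact* pair laws. The proof uses a bounded feedback walk, in the spirit of the self-balancing walk of [1].

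**Proposition 4.3.** *Let $D\ge1$ and $0<\delta<1$, and set $B=4\sqrt D/\delta$. Let $\pi_1,\dots,\pi_q$ be laws on finite sets, and let $g_i$ be $\mathbb R^D$-valued functions on these sets such that*
$$\pi_i(g_i)=0,\qquad |g_i|\le\frac{\delta}{8B},\qquad\sum_i\pi_i(g_ig_i^T)\preceq(1-\delta)I .$$
*Then there exist random variables $X_i$, with laws $\pi_i$, such that for $i\ne j$*
$$\mathbb P(X_i=x,X_j=y)=\pi_i(x)\pi_j(y)\bigl(1-g_i(x)\cdot g_j(y)\bigr). \tag{4.1}$$

*Proof.* We construct the $X_i$ in order, together with a martingale $h_i\in\mathbb R^D$ starting from $h_1=0$. Put
$$G_i=\pi_i(g_ig_i^T),\qquad Q_i=I+\mathbb E[h_ih_i^T],\qquad v(h)=1-|h|^2/B^2,\qquad\bar v_i=\mathbb E\,v(h_i).$$
Given the past, draw $X_i$ with law $\pi_i(x)(1+h_i\cdot g_i(x))$, and set
$$h_{i+1}=h_i-\frac{v(h_i)}{\bar v_i}\,\frac{Q_i\,g_i(X_i)}{1+h_i\cdot g_i(X_i)} .$$
The increment has conditional mean zero, because $\pi_i(g_i)=0$. To see that the construction is well defined, we show by induction that
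$$|h_i|\le B,\qquad Q_i^{-1}\succeq I-(1+\delta/2)\sum_{j<i}G_j. \tag{4.2}$$

These bounds imply $|h_i\cdot g_i|\le\delta/8$ and $Q_i\preceq(2/\delta)I$. Hence $\bar v_i\ge1-2D/(\delta B^2)=1-\delta/8$. Since $v(h)\le2(B-|h|)/B$,
$$|h_{i+1}-h_i|\le\frac{2(B-|h_i|)}{B}\cdot\frac{1}{4B(1-\delta/8)^2}\le B-|h_i|,$$
which gives the first bound at step $i+1$. Using $v^2\le v$,
$$0\preceq Q_{i+1}-Q_i\preceq(1-\delta/8)^{-2}Q_iG_iQ_i\preceq(1+\delta/2)\,Q_iG_iQ_i .$$
The second bound then follows from the inequality $(Q+\Delta)^{-1}\succeq Q^{-1}-Q^{-1}\Delta Q^{-1}$, valid for $Q\succ0$ and $\Delta\succeq0$.

Since $\mathbb Eh_i=0$, the law of $X_i$ is $\pi_i$. Moreover,
$$\mathbb E[h_{i+1}\mathbf 1_{\{X_i=x\}}]=\pi_i(x)\bigl(\mathbb E[h_ih_i^T]-Q_i\bigr)g_i(x)=-\pi_i(x)g_i(x).$$
By the martingale property, the same holds with $h_j$ in place of $h_{i+1}$, for every $j>i$. Finally,
$$\mathbb P(X_i=x,X_j=y)=\pi_j(y)\,\mathbb E\bigl[\mathbf 1_{\{X_i=x\}}(1+h_j\cdot g_j(y))\bigr],$$
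which is (4.1). $\square$

### 4.3 Nilpotent splittings

The next step embeds a splitting into larger matrices whose products along long paths vanish. It relies on the fact that a nilpotent contraction can have numerical radius close to $1$ [10].

**Proposition 4.4.** *For $0<\delta<1$ and $d\ge1$, there exist integers $r,\ell$ and constants $\theta<1$ and $K_0$ with the following property. If $\Lambda\le1-\delta$ and $\|C_{\alpha\beta}\|\le\eta\le\delta/d$ on all edges, then there are $\ell d\times\ell d$ matrices $A_{\alpha\beta}$ such that:*

*(a) the upper left $d\times d$ block of $A_{\alpha\beta}+A_{\beta\alpha}^T$ is $C_{\alpha\beta}$;*

*(b) $\|A_{\alpha\beta}\|\le K_0\sqrt\eta$;*

*(c) for each $\alpha$, the matrix $\bigl(\|A_{\alpha\beta}^TA_{\alpha\gamma}\|\bigr)_{\beta,\gamma\in\mathcal V(\alpha)}$ has norm at most $\theta$;*

*(d) $A_{\alpha_0\alpha_1}A_{\alpha_1\alpha_2}\cdots A_{\alpha_r\alpha_{r+1}}=0$ along every path.*

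*Proof.* Start from an optimal splitting. Call an edge *large* if one of its two matrices has norm greater than $\sqrt\eta+\eta$; both then have norm greater than $\sqrt\eta$. Since $\sum_\beta\|W_{\alpha\beta}\|_F^2\le d$, each site has at most $d/\eta$ large edges. On these edges, use the even splitting instead. This adds at most $(d\eta/4)I$ at each site, so that now
$$\|W_{\alpha\beta}\|\le2\sqrt\eta,\qquad\sum_\beta W_{\alpha\beta}W_{\alpha\beta}^T\preceq(1-3\delta/4)I .$$

We next sort the edges at each site into finitely many classes. By compactness, there are positive definite matrices $\Sigma_1,\dots,\Sigma_\nu$ of norm at most $2$, depending only on $d$ and $\delta$, such that every $\Sigma\succeq0$ of trace $1$ satisfies
$$\Sigma\preceq\Sigma_j\preceq\Sigma+\frac{\delta}{8d}I$$
for some $j$. Let $w_{\alpha\beta}=\|W_{\alpha\beta}\|_F$. Give the oriented edge $(\alpha,\beta)$ such a class $j$ for $\Sigma=W_{\alpha\beta}W_{\alpha\beta}^T/w_{\alpha\beta}^2$, or any class if $w_{\alpha\beta}=0$. Then
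$$W_{\alpha\beta}=w_{\alpha\beta}\Sigma_j^{1/2}O_{\alpha\beta},\qquad\|O_{\alpha\beta}\|\le1.$$
Put
$$t_{\alpha j}=\frac{\delta}{16\nu}+\sum_{\beta:\ (\alpha,\beta)\text{ in class }j}w_{\alpha\beta}^2,\qquad\lambda^2=1-\delta/2 .$$
Then $\sum_jt_{\alpha j}\Sigma_j\preceq\lambda^2I$. The $\nu$ blocks $\lambda^{-1}(t_{\alpha j}\Sigma_j)^{1/2}$ can therefore be completed by one more block into a $d\times(\nu+1)d$ matrix $R_\alpha$ with $R_\alpha R_\alpha^T=I$.

Let $\iota_j$ be the embedding of $\mathbb R^d$ as the $j$-th block. For $(\alpha,\beta)$ in class $j$, set
$$V_{\alpha\beta}=\lambda\,w_{\alpha\beta}\,t_{\alpha j}^{-1/2}\ \iota_jO_{\alpha\beta}R_\beta .$$
Then $R_\alpha V_{\alpha\beta}R_\beta^T=W_{\alpha\beta}$ and $\|V_{\alpha\beta}\|\le8\sqrt{d\nu\eta/\delta}$. The product $V_{\alpha\beta}^TV_{\alpha\gamma}$ vanishes when the two classes differ. Within class $j$, its norm is at most $\lambda^2w_{\alpha\beta}w_{\alpha\gamma}/t_{\alpha j}$. These bounds form a block diagonal matrix whose blocks have rank at most one and norm at most $\lambda^2$.

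Finally, choose $r$ so that $\theta=(1+1/r)^2\lambda^2<1$. Let $N$ be the nilpotent shift on $\mathbb R^{r+1}$, and let $z$ be the unit vector with equal positive entries, so that $z^TNz=r/(r+1)$. Let $\Omega_\alpha$ be an orthogonal matrix whose first $d$ rows are $R_\alpha\otimes z^T$. The matrices
$$A_{\alpha\beta}=(1+1/r)\ \Omega_\alpha\,(V_{\alpha\beta}\otimes N)\,\Omega_\beta^T$$
satisfy (a)–(d), with $\ell=(\nu+1)(r+1)$. $\square$

### 4.4 Building a stable model

We can now prove the converse of Proposition 4.1.

**Proposition 4.5.** *For all $\delta\in(0,1)$ and $p_0>0$, there exist $\eta>0$ and $K<\infty$ such that the following holds on every graph. If*
$$\hat p_\alpha\ge p_0,\qquad\|C_{\alpha\beta}\|\le\eta,\qquad\Lambda\le1-\delta,$$
*then the data have a positive, strongly stable encoding with at most $Kq_\alpha^2$ states at each site $\alpha$.*

*Proof.* Since $n\le1/p_0$, we may regard $n$ as fixed. We may also ignore positivity. Indeed, with $\epsilon=1-\delta/2$ and $\eta$ small, the matrices $C_{\alpha\beta}/\epsilon$ define data with $\Lambda\le1-\delta/2$. Rescaling a strongly stable encoding of those data by $\epsilon$ gives a positive one of the original data.

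Take the matrices of Proposition 4.4, and set
$$M_{\alpha\beta}=A_{\alpha\beta}+A_{\beta\alpha}^T,\qquad s=\frac{1-\theta}2,\qquad\theta'=\frac{\theta}{1-s}<1 .$$
The block matrix $(A_{\alpha\beta}^TA_{\alpha\gamma})_{\beta,\gamma}$ has norm at most $\theta$ by (c). Therefore
$$\sum_\beta A_{\alpha\beta}A_{\alpha\beta}^T\preceq\theta I. \tag{4.3}$$

*Step 1: edge variables.* Let $\omega_\alpha$ consist of $\ell$ independent samples from $\hat p_\alpha$, the first of which is the visible level $\tau_\alpha$. Call its law $\pi_\alpha$. Let $\zeta_\alpha\in\mathbb R^{\ell d}$ be the list of the $\ell$ corresponding values of $\xi_\alpha$. This vector is centered, has identity covariance, and satisfies $|\zeta_\alpha|^2\le\ell/p_0$.

Each edge carries a variable $y_{\alpha\beta}=(\omega_\alpha,\omega_\beta,\sigma_{\alpha\beta})$, where $\sigma_{\alpha\beta}=\sigma_{\beta\alpha}\in\{0,1\}$ is a mark. Its law is
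$$\pi_\alpha\pi_\beta\,(s+\zeta_\alpha^TM_{\alpha\beta}\zeta_\beta)\ \text{ on }\{\sigma_{\alpha\beta}=0\},\qquad(1-s)\,\pi_\alpha\pi_\beta\ \text{ on }\{\sigma_{\alpha\beta}=1\}. \tag{4.4}$$
By (b), this is a probability law when $\eta$ is small. By (a) and (2.1), the pair $(\tau_\alpha,\tau_\beta)$ has law $\hat p_{\alpha\beta}$. On the event $\sigma_{\alpha\beta}=1$, the two ends are independent.

*Step 2: hidden states.* Define
$$g_{\alpha\beta}=\frac{\sigma_{\alpha\beta}}{1-s}\,A_{\alpha\beta}\zeta_\beta .$$
Given $\omega_\alpha$, this vector is centered, with covariance $A_{\alpha\beta}A_{\alpha\beta}^T/(1-s)$. By (4.3), these covariances sum to at most $\theta'I$. By (b), $|g_{\alpha\beta}|=O(\sqrt\eta)$, with a constant depending only on $\delta$ and $p_0$.

For small $\eta$, Proposition 4.3 thus applies conditionally on $\omega_\alpha$. It provides a law $b_\alpha$ for
$$x_\alpha=(y_{\alpha\beta})_{\beta\in\mathcal V(\alpha)},$$
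in which all components share the same $\omega_\alpha$ and have the laws (4.4). Given $\omega_\alpha$, two distinct components have density $1-g_{\alpha\beta}\cdot g_{\alpha\gamma}$ with respect to the product of their conditional laws.

Only these one- and two-component marginals will be used. They amount to at most $(2n^{2\ell}q_\alpha)^2$ linear constraints on $b_\alpha$. By Carathéodory's theorem, used as in [13], we may take $b_\alpha$ supported on at most $Kq_\alpha^2$ points. These points are the hidden states.

To define $b_{\alpha\beta}$, draw $y_{\alpha\beta}$ from (4.4), then draw $x_\alpha$ and $x_\beta$ independently, each conditioned on this component. This is an encoding of the data.

*Step 3: propagation along a path.* Fix a path $P=(\alpha_0,\dots,\alpha_k)$ and $f\in L_{\alpha_0}$. Write $\omega_i,\zeta_i$ for the variables at $\alpha_i$, and $y_i,\sigma_i$ for those of the edge $\alpha_{i-1}\alpha_i$. Put
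$$A_i^{\pm}=A_{\alpha_i\alpha_{i\pm1}},\qquad U_i=(A_i^+)^TA_i^- .$$
The function $F_i=T_{\alpha_i\alpha_{i-1}}\cdots T_{\alpha_1\alpha_0}f$ is centered and depends only on $y_i$. By Step 2,
$$F_{i+1}=\mathbb E[F_i\,|\,\omega_i]-\frac{\sigma_{i+1}}{1-s}\,\zeta_{i+1}^TU_i\ \mathbb E\Bigl[\frac{\sigma_i}{1-s}\,\zeta_{i-1}F_i\,\Big|\,\omega_i\Bigr]. \tag{4.5}$$
For $i\ge2$, we can therefore write
$$F_i=e_i(\omega_{i-1})+\frac{\sigma_i}{1-s}\,\zeta_i^T\kappa_i(\omega_{i-1}),$$
where $e_i$ is a centered real function and $\kappa_i$ is a vector function. Define
$$a_i=\mathbb E[e_i\zeta_{i-1}],\qquad u_i=\mathbb E[\kappa_i],\qquad S_i=\mathbb E[\kappa_i\zeta_{i-1}^T].$$
By (4.4), the two conditional expectations in (4.5) are respectively
$$\zeta_i^T(M_{\alpha_i\alpha_{i-1}}a_i+u_i)\qquad\text{and}\qquad a_i+\frac{S_i^T\zeta_i}{1-s}.$$
Hence, for $i\ge2$,
$$F_{i+1}=\zeta_i^Ta_{i+1}+\frac{\sigma_{i+1}}{1-s}\,\zeta_{i+1}^T\bigl(u_{i+1}+S_{i+1}\zeta_i\bigr), \tag{4.6}$$
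and the coefficients obey the closed recursion
$$a_{i+1}=\bigl(A_i^-+(A_{i-1}^+)^T\bigr)a_i+u_i,\qquad u_{i+1}=-U_ia_i,\qquad S_{i+1}=-\frac{U_iS_i^T}{1-s}. \tag{4.7}$$

*Step 4: the linear terms vanish.* In terms of $v_i=u_i+(A_{i-1}^+)^Ta_i$, the first two equations of (4.7) become
$$v_{i+1}=(A_i^+)^Tv_i,\qquad a_{i+1}=A_i^-a_i+v_i .$$
By (d), $v_i=0$ for $i\ge r+3$. Applying (d) to the reversed path then gives $a_i=0$, and so $u_i=0$, for $i\ge2r+4$.

*Step 5: the remaining term is summable.* For $k\ge2r+4$, equation (4.6) gives $\|F_k\|^2=\|S_k\|_F^2/(1-s)$. The entries of $\sigma_2\zeta_2\zeta_1^T/\sqrt{1-s}$ are orthonormal, so Bessel's inequality gives
$$\frac{\|S_2\|_F^2}{1-s}\le\|F_2\|^2\le\|f\|^2.$$
The last equation of (4.7) then yields
$$\|T_P\|\le\prod_{i=2}^{k-1}\frac{\|U_i\|}{1-s}.$$

Consider the matrix indexed by oriented edges whose entry from $(\alpha,\beta)$ to $(\beta,\gamma)$ is $\|A_{\beta\gamma}^TA_{\beta\alpha}\|/(1-s)$, all other entries being zero. It is the product of the edge reversal permutation and a block diagonal matrix. By (c), its norm is at most $\theta'$. Summing over all paths of length $k\ge 2r+4$, we obtain
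$$\sum_{P\text{ of length }k}\|T_P\|\le2|\mathcal E|\,\bigl(\max_\alpha q_\alpha\bigr)\,(\theta')^{k-2},$$
which proves (3.2). $\square$

**Remark.** The marks are what makes the recursion (4.7) exact. Events $\sigma=0$ carry the correlation of the data, and events $\sigma=1$ carry the negative feedback. Without this separation, nonlinear terms would enter the equations for $a_i$ and $u_i$, and the cancellation of Step 4 would be lost.

These results determine how much rescaling is really needed. Let $\epsilon^*$ be the supremum of the $\epsilon\in[0,1]$ for which $\tilde p(\epsilon)$ has a strongly stable encoding.

**Proposition 4.6.** *For data with $\hat p_\alpha\ge p_0$ and $\Lambda>0$,*
$$\min(1,K_1/\Lambda)\le\epsilon^*\le\min(1,1/\Lambda),$$
*where $K_1>0$ depends only on $p_0$. Moreover, $\epsilon^*\sim\min(1,1/\Lambda)$ when $\max\|C_{\alpha\beta}\|/\Lambda\to0$, uniformly in the graph.*

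*Proof.* Rescaling multiplies $\Lambda$ by $\epsilon$, so the upper bound is Proposition 4.1. For every $\delta$, Proposition 4.5 gives
$$\epsilon^*\ge\min\Bigl(1,\ \frac{1-\delta}{\Lambda},\ \frac{\eta(\delta,p_0)}{\max\|C_{\alpha\beta}\|}\Bigr).$$
The first claim follows by taking $\delta=1/2$ and using $\|C_{\alpha\beta}\|\le2\Lambda$. The second follows by letting $\delta\to0$. $\square$

## 5 A toy model: regular graphs

### 5.1 The threshold

Let $\mathcal G$ be $q$-regular, with the same law $\hat p$ at every site. Put $C_{\alpha\beta}=cC_0$ on every edge, where $c>0$ and $C_0$ is a fixed symmetric matrix of norm $1$.

Without hidden states, $J$ is the tensor product of $cC_0$ and the non-backtracking matrix of $\mathcal G$. The historical state is then stable if and only if $c<1/(q-1)$. A Potts refinement using the same symmetric law on every edge does no better, since its operator $T$ has norm at least $c$. In that sense the expectation of [8] is right. The gain comes from hidden states that distinguish the neighbors.

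**Proposition 5.1.** *Let $c^*$ be the supremum of the values of $c$ for which these data have a stable encoding. Then $c^*\sqrt q\to2$ as $q\to\infty$, uniformly over $q$-regular graphs.*

*Proof.* By (2.4), $\Lambda\le c\sqrt q/2$. For large $q$, Proposition 4.5 thus applies to $c=2(1-\delta)/\sqrt q$. Conversely, let $z$ be a unit eigenvector of $C_0$ with eigenvalue $\pm1$. Proposition 4.2, applied to $f_\alpha=z^T\xi_\alpha$, gives $c^*\le2\sqrt{q-1}/q$. $\square$

**Remark.** The smallness assumption in Proposition 4.5 cannot be dropped. On a cubic graph, fair bits with correlation $c\in(2\sqrt2/3,1)$ have $\Lambda<1$, but Proposition 4.2 shows that they have no stable encoding.

### 5.2 Local and global attraction

Call a positive encoding *globally attracting* if the BP messages on the universal cover tend to $1$, uniformly over the edges and over all positive initial messages. Write $\mathcal S$ for entropy and $\mathcal I$ for mutual information. The following statement holds on any graph. Its proof is the counting argument behind the entropy inequalities of [2].

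**Proposition 5.2.** *If the data have a globally attracting encoding, then*
$$\sum_{\{\alpha,\beta\}\in\mathcal E}\mathcal I(\hat p_{\alpha\beta})\le\sum_{\alpha\in\mathcal V}\mathcal S(\hat p_\alpha).$$

*Proof.* Lift the model to a uniform random $N$-fold cover of $\mathcal G$, and draw a configuration from its Gibbs measure. Suppose that the neighborhood of radius $k$ of an edge is a tree. Given the configuration outside this neighborhood, the law of the pair of states on the edge is computed exactly by BP from the boundary. It is therefore uniformly close to $b_{\alpha\beta}$ when $k$ is large.

For fixed $k$, with high probability all but $o(N)$ edges have such a neighborhood. Two distant such edges are conditionally independent, given the outside of their neighborhoods. By Chebyshev's inequality, the empirical law of the visible levels on the $N$ copies of each edge tends in probability to $\hat p_{\alpha\beta}$.

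On the other hand, the expected number of visible configurations with given empirical laws $p$ is, in multinomial notation [17],
$$\prod_{\{\alpha,\beta\}}\binom N{Np_{\alpha\beta}}\prod_\alpha\binom N{Np_\alpha}^{1-q_\alpha}=\exp\Bigl(N\sum\mathcal S(p_\alpha)-N\sum\mathcal I(p_{\alpha\beta})+o(N)\Bigr).$$
There are only polynomially many $p$. If the claimed inequality failed, then with high probability no configuration would have empirical laws close to $\hat p$, which is a contradiction. $\square$

In the toy model, $\mathcal I\sim c^2\|C_0\|_F^2/2$ as $c\to0$. Global attraction therefore requires
$$c\sqrt q\le\bigl(2+o(1)\bigr)\frac{\sqrt{\mathcal S(\hat p)}}{\|C_0\|_F}.$$
The table gives the resulting bounds on $c\sqrt q$ as $q\to\infty$.

| Data | No hidden states | Globally attracting | Stable |
|---|---|---|---|
| Binary, congestion probability $1/2$ | $0$ | $\le1.67$ | $2$ |
| Binary, congestion probability $0.1$ | $0$ | $\le1.15$ | $2$ |
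| Binary, congestion probability $0.01$ | $0$ | $\le0.48$ | $2$ |
| Ten equally likely levels, $C_0=I$ | $0$ | $\le1.02$ | $2$ |

Factors of independent labels obey the same entropy bound [2], so they cannot replace the construction of Section 4. When congestion is rare, they miss the threshold by an arbitrarily large factor.

## 6 Conclusion and perspectives

Hidden states allow BP to reproduce exactly, at a stable fixed point, discrete correlations of order $1/\sqrt q$ instead of $1/q$. When no single edge dominates, the best rescaling factor compatible with strong stability is asymptotically $\min(1,1/\Lambda)$. It depends on the data only through their correlation matrices, and it is reached with a number of states quadratic in the degree.

Several questions are not settled here.

- **Small degrees.** The threshold is sharp only in the limit of weak correlations, and the constants $\eta$ and $K$ given by the proof are far from practical. Its exact value at a fixed degree is not determined.
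- **Ordinary stability.** On general graphs, the matching necessary condition concerns strong stability. Ordinary stability may allow more, through cancellations specific to one finite graph.
- **Real-time observations.** The stability obtained is local. It survives small enough external fields, but we prove nothing about hard observations from probe vehicles. Proposition 5.2 shows that, for binary data, a requirement of global attraction must lower the threshold.
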